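\documentclass[conference,10pt,twocolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\Ha}{\mathscr{H}}
\newcommand{\Hb}{\mathscr{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\BPs}{\ensuremath{\Ha\text{-BP}_s}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sparse Signal Recovery in Hilbert Spaces\\ Under Higher-Order Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pope and B\"olcskei showed that a signal occupying $k$ subspaces of a Hilbert space can be recovered by convex optimization if $k<(1+1/\mu)/2$, where $\mu$ is the coherence. This paper replaces $\mu$ by a coherence $\mu_s\le\mu$ that measures cancellation among $s$ subspaces. We present a convex program, of polynomial size for fixed $s$ in finite dimensions, that stably recovers every such signal if $k<(1+1/\mu_s)/2$. This threshold is optimal for every $2\le s\le 2k$, and for $1\ll s\ll k$ it is asymptotically twice that of basis pursuit. We also show that the extra factor of two has a price: under the randomized exponential time hypothesis, recovery for $k\mu_s\le c$ with any $c>1/4$ requires a running-time exponent that grows as a power of $s$.
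\end{abstract}

\section{Introduction}
Coherence provides the standard deterministic guarantee in sparse signal recovery \cite{DE,GN,Tropp}. Pope and B\"olcskei \cite{PB} formulated it for general Hilbert spaces: $\ell_0$-minimization, basis pursuit (BP), and orthogonal matching pursuit (OMP) recover every signal occupying at most $k$ subspaces if
\begin{equation}
k<(1+\mu_{\Ha}^{-1})/2. \label{eq:old}
\end{equation}
No better function of the coherence $\mu_\Ha$ alone is possible \cite{CWX}. Larger thresholds come from special structure \cite{EB,GN,KDB,DL} or from examining more than two subspaces at a time.

We take the second route. Let $1-(s-1)\mu_s$ be the best lower bound on the normalized Gram operators of all sets of $s$ subspaces. A known averaging argument \cite{KZ,BDMS} shows that, for $s\le 2k$, representations with $k$ terms are \emph{unique} if
\begin{equation}
k<(1+\mu_s^{-1})/2. \label{eq:new}
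\end{equation}
The best guarantee in terms of $\mu_s$ that we are aware of for an \emph{efficient} method is
\begin{equation}
k<(\mu_s^{-1}-s+1)/4, \label{eq:bp}
\end{equation}
which holds for BP by Oliveira's transfer principle \cite{Oli}; see also \cite{LM}. The sharp two-sided restricted isometry condition $\delta_s<s/(4k-s)$ for $s<4k/3$ \cite{ZL} has the same leading constant $1/4$.

This paper closes the gap between \eqref{eq:new} and \eqref{eq:bp}. Specifically, we show that
(i) a convex program recovers all signals satisfying \eqref{eq:new}, for subspaces of arbitrary dimension,
(ii) this threshold is optimal, and the accompanying noise bound is optimal up to a factor of two,
(iii) the constant $1/4$ cannot be improved for BP, and
(iv) under the randomized exponential time hypothesis, it cannot be improved for any algorithm whose running time is a polynomial of degree independent of $s$.
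Already $s=2$ covers \eqref{eq:old}, while $s=2k$ yields the spark condition of \cite[Th.~2]{PB}.

The main tool is a convex cone of operators that imitate sparse signals, together with a completion lemma showing that each added subspace raises the imitated sparsity by at most one. The cone is built from matrices of bounded factor width \cite{BCPT} and the averaging identity used in \cite{KZ,BDMS}. Other semidefinite liftings of sparse regression appear in \cite{DCL,Dong,AG,CL}, and the idea of turning a uniqueness proof into a decoder comes from the sum-of-squares literature \cite{BS}. Proofs of the theorems are in the appendices.

\subsubsection*{Notation}
$A^H$ is the adjoint of $A$, $uw^H$ is the operator $x\mapsto\langle x,w\rangle u$, and $A\succeq0$ means that $A$ is positive semidefinite. The all-ones vector is $\mathbf 1$, and $[\alpha]^+=\max\{0,\alpha\}$. We use the conventions $1/0=\infty$ and $\min\emptyset=\infty$.

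\section{Signal and Sampling Model}
We work in the model of \cite{PB}. Let $\Ha=\bigoplus_{i=1}^n\Ha^{(i)}$, with $2\le n<\infty$, and $\Hb$ be Hilbert spaces. A \emph{sampling operator} is a bounded linear map $\Phi\colon\Ha\to\Hb$ whose restrictions $\varphi_i$ to $\Ha^{(i)}$ satisfy $\omega_i=\inf_{\|u\|=1}\|\varphi_iu\|>0$. The coherence in \eqref{eq:old} is
\[
\mu_\Ha=\max_{i\ne j}\|\varphi_i^H\varphi_j\|/\omega_i^2.
\]

Write $v^{(i)}$ for the component of $v$ in $\Ha^{(i)}$. From now on we equip $\Ha$ with the equivalent norm given by $\|v\|^2=\sum_i\|\varphi_iv^{(i)}\|^2$. This makes the subspaces $\Ha^{(i)}$ orthogonal and each $\varphi_i$ an isometry; for a matrix it amounts to normalizing the columns. The symbol $\mu_\Ha$ keeps its original value.

Let $\|v\|_0$ be the number of non-zero components of $v$, and call $v$ \emph{$k$-sparse} if $\|v\|_0\le k$. Set $\|v\|_1=\sum_i\|v^{(i)}\|$. The projection onto $\bigoplus_{i\in\setS}\Ha^{(i)}$ is $P_\setS$, and $X_\setS=P_\setS XP_\setS$. We observe $z\in\Hb$ with $\|z-\Phi v\|\le\varepsilon$.

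\section{Definitions of Coherence and Spark}
Throughout, $s\ge2$ is an integer.

\begin{defn}[Coherence of order $s$]
For a sampling operator $\Phi$, let
\[
\mu_s=\mu_s(\Phi)=\sup_{\|u\|=1,\ \|u\|_0\le s}\frac{1-\|\Phi u\|^2}{s-1}.
\]
\end{defn}
This quantity involves only the bottom of the spectrum of each Gram operator. The value $\mu_2$ is the largest cosine between the ranges of two different $\varphi_i$. In the original norms that cosine is at most $\|\varphi_i^H\varphi_j\|/(\omega_i\omega_j)$, so $\mu_2\le\mu_\Ha$.

We next relax sparsity. For an integer $m\ge1$, set
\[
r=\min\{m,s\},\qquad \theta=\max\Big\{1,\frac{m-1}{s-1}\Big\},
\]
so that $\theta(r-1)=m-1$. Let $\Delta(F)=\sum_iF_{\{i\}}$ be the block-diagonal part of $F$, and put
\[
\D_m(F)=\Delta(F)+\theta\,(F-\Delta(F)).
\]

\begin{defn}[Sparsity cone]
The convex cone $\K_m$ consists of the operators $X\succeq0$ of the form $X=\D_m(\sum_au_au_a^H)$, where the sum is countable, each $u_a$ is $r$-sparse, and $\sum_a\|u_a\|^2<\infty$.
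\end{defn}

\begin{defn}[Spark of order $s$]
$\spark_s(\Phi)$ is the least $m$ for which some non-zero $X\in\K_m$ satisfies $\Phi X\Phi^H=0$.
\end{defn}

\section{Recovery Thresholds}
The cones $\K_m$ share three properties with the sets of $m$-sparse signals. The third is what makes recovery possible.

\begin{lem}[Completion]\label{lem:cone}
Let $m\ge1$ and $\setS\subseteq\{1,\dots,n\}$.
\begin{enumerate}
\item[(a)] If $\|v\|_0\le m$, then $vv^H\in\K_m$.
\item[(b)] If $X\in\K_m$, then $X_\setS\in\K_m$.
\item[(c)] If $Y\succeq0$ has finite trace and $Y_{\setS^c}\in\K_m$, then $Y\in\K_{m+|\setS|}$.
\end{enumerate}
\end{lem}
Parts (b) and (c) give $\K_m\subseteq\K_{m+1}$. By (a), and since $\D_m$ is the identity for $m\le s$,
\begin{equation}
\min\{\spark(\Phi),s+1\}\le\spark_s(\Phi)\le\spark(\Phi), \label{eq:spark}
\end{equation}
where $\spark(\Phi)$ is the least sparsity of a non-zero element of $\ker(\Phi)$.

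\begin{thm}[Kernel uncertainty relation]\label{thm:ur}
If $m\ge s$ and $X\in\K_m$, then
\[
\tr(\Phi X\Phi^H)\ge\big(1-(m-1)\mu_s\big)\tr X.
\]
In particular, $X\ne0$ and $\Phi X\Phi^H=0$ imply $m\ge1+\mu_s^{-1}$.
\end{thm}

Given $z$, $\varepsilon$, and $k$, we consider the following program in $\hat v\in\Ha$ and $X$:
\begin{align*}
(\BPs)\quad&\text{minimize }\|\hat v\|_1\ \text{ subject to}\\
&X\in\K_k,\quad X\succeq\hat v\hat v^H,\quad J(\hat v,X)\le\varepsilon^2,
\end{align*}
where
\[
J(\hat v,X)=\tr(\Phi X\Phi^H)-2\,\mathrm{Re}\langle\Phi\hat v,z\rangle+\|z\|^2.
\]
The program is convex. In finite dimensions it is a semidefinite program with one matrix variable for each set of at most $s$ subspaces. It does not require knowledge of $\mu_s$.

\begin{thm}\label{thm:spark}
Let $z=\Phi v$, $\varepsilon=0$, and $\|v\|_0\le k<\spark_s(\Phi)/2$. Then \BPs{} is feasible, and every feasible point has $\hat v=v$.
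\end{thm}

By \eqref{eq:spark}, the hypothesis for $s=2k$ is $k<\spark(\Phi)/2$, the condition of \cite[Th.~2]{PB}. Our main result is the corresponding coherence threshold.

\begin{thm}\label{thm:main}
Let $2\le s\le2k$ and $k<(1+\mu_s^{-1})/2$. If $\|v\|_0\le k$ and $\|z-\Phi v\|\le\varepsilon$, then \BPs{} is feasible, and every feasible point satisfies
\begin{equation}
\|\hat v-v\|\le\frac{2\varepsilon}{\sqrt{1-(2k-1)\mu_s}}. \label{eq:noise}
\end{equation}
In particular, recovery is exact for $\varepsilon=0$.
\end{thm}

Neither theorem uses the objective. It is included so that, for $\varepsilon=0$, \BPs{} also recovers every $k$-sparse signal that BP recovers: $(v,vv^H)$ is feasible, and every feasible $\hat v$ satisfies $\Phi\hat v=z$ by \eqref{eq:J} below.

\section{Discussion of Recovery Thresholds}
We next compare \eqref{eq:new} with \eqref{eq:old} and \eqref{eq:bp}, and then treat an infinite-dimensional example.

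\subsection{Dependence on the order}
Theorem~\ref{thm:ur} with $m=s+1$ and $X=uu^H$ gives
\[
\mu_\Ha\ge\mu_2\ge\mu_3\ge\cdots,
\]
so \eqref{eq:old} implies \eqref{eq:new}. For an $s$-sparse unit vector $u$ we have
\[
1-\|\Phi u\|^2\le\mu_2\sum_{i\ne j}\|u^{(i)}\|\|u^{(j)}\|\le(s-1)\mu_2.
\]
In finite dimensions, $\mu_s=\mu_2>0$ therefore requires $s$ unit vectors, from the ranges of different $\varphi_i$, whose pairwise inner products all equal $-\mu_2$. For every other operator with $\mu_2>0$, the right-hand side of \eqref{eq:new} is strictly larger than that of \eqref{eq:old}.

\subsection{Sharpness}
Take $2k$ vectors with Gram matrix $(1+\mu)\mathbf I-\mu\mathbf 1\mathbf 1^H$, where $0\le\mu\le1/(2k-1)$. Then $\mu_s=\mu$ for $2\le s\le2k$. Let $v$ equal $\alpha$ in the first $k$ positions, let $v'$ equal $-\alpha$ in the last $k$, and let both vanish elsewhere. Then
\[
\|\Phi(v-v')\|^2=\big(1-(2k-1)\mu\big)\|v-v'\|^2.
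\]
With equality in \eqref{eq:new}, the two signals have the same measurements. Otherwise, choose $\alpha$ such that $\|\Phi(v-v')\|=2\varepsilon$, and let $z=\Phi(v+v')/2$. Every decoder then errs, on $v$ or on $v'$, by at least half the right-hand side of \eqref{eq:noise}.

\subsection{Basis pursuit}
We first recall the argument of \cite{Oli} behind \eqref{eq:bp}. With $\delta=(s-1)\mu_s$, the form $Q(u)=\|\Phi u\|^2-(1-\delta)\|u\|^2$ is non-negative on $s$-sparse signals. Given $h\ne0$, let $u$ be a sum of $s$ independent vectors, each equal to $h^{(i)}/\|h^{(i)}\|$ with probability $\|h^{(i)}\|/\|h\|_1$. Then
\[
0\le\mathbb E\,Q(u)=s\delta+s(s-1)Q(h)/\|h\|_1^2.
\]
Hence $(1-\delta)\|h\|^2\le\mu_s\|h\|_1^2$ on $\ker(\Phi)$. If $v$ is $k$-sparse and $\|v+h\|_1\le\|v\|_1$, then $\|h\|_1^2\le4k\|h\|^2$, and \eqref{eq:bp} follows.

BP cannot do asymptotically better. Let $w_1,\dots,w_k$ and $w_{k+1},\dots,w_{k+K}$, with $K\ge k$, be the unit vertices of two centered regular simplices in orthogonal spaces. Let $e$ be a unit vector orthogonal to both. For large $k$, take the columns
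\[
\sqrt\beta\,e+\sqrt{1-\beta}\,w_i,\qquad\beta=\frac{\sqrt s+1}{4(k-1)}.
\]
The signals $v=(\mathbf 1,0)$ and $v'=(0,\frac kK\mathbf 1)$ have the same measurements and the same $\ell_1$-norm, so BP does not identify $v$. Since $v'$ is an average of permutations of $v$, no permutation-invariant convex penalty identifies $v$ either. In the first step of OMP all columns tie.

Let $h$ be an $s$-sparse unit vector whose entries sum to $A$ and $B$ on the two groups, and put $t=|A+B|$. Then $2|A|\le\sqrt s+t$, and Cauchy--Schwarz gives $|A|^2/(k-1)\le\beta(\sqrt s+t^2)$. Thus
\begin{align*}
\|\Phi h\|^2&\ge\beta t^2+1-\beta-\frac{|A|^2}{k-1}-\frac{|B|^2}{K-1}\\
&\ge1-\beta(\sqrt s+1)-\frac{s}{K-1},
\end{align*}
and therefore
\[
\mu_s\le\frac{\sqrt s+1}{4(\sqrt s-1)(k-1)}+\frac2{K-1}.
\]
For $s\ge10$, and $k$ and $K/k$ large, \eqref{eq:new} holds, so \BPs{} recovers $v$. The resulting bound on $k\mu_s$ approaches $1/4$ as $s$ grows. Since $\mu_\Ha\ge\beta$, the example also shows that the ratio of the thresholds \eqref{eq:new} and \eqref{eq:old} is unbounded.

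\subsection{Multi-band signals}
In multi-coset sampling, $\Phi$ multiplies the vector of band spectra by a fixed matrix $\mathbf\Lambda$ with $n$ columns at each frequency \cite[Sec.~V-C]{PB}. Hence $\mu_s(\Phi)=\mu_s(\mathbf\Lambda)$. Regard the signal as an operator $V\colon L_2\to\mathbb C^n$ whose non-zero rows form the set $\setS$, and the measurements as $Z=\mathbf\Lambda V$. As in the continuous-to-finite reduction of \cite{ME}, the finite matrix $ZZ^H$ suffices to find $\setS$. Under the hypotheses of Theorem~\ref{thm:main} with $\varepsilon=0$, the only $n\times n$ matrix $X\in\K_k$ with $\mathbf\Lambda X\mathbf\Lambda^H=ZZ^H$ is $X=VV^H$.

Indeed, $VV^H\in\K_k$ by Lemma~\ref{lem:cone}(a). For any solution $X$, there is a partial isometry $W$ with $\mathbf\Lambda X^{1/2}=\mathbf\Lambda VW$. The matrix $Y=(X^{1/2}-VW)(X^{1/2}-VW)^H$ satisfies $\mathbf\Lambda Y=0$ and $Y_{\setS^c}=X_{\setS^c}$. Lemma~\ref{lem:cone} and Theorem~\ref{thm:ur} give $Y=0$. Thus $X=X_\setS$, and the claim follows because the columns of $\mathbf\Lambda$ indexed by $\setS$ are independent.

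\section{Complexity of Recovery}
The size of \BPs{} has an exponent that grows with $s$. We now show that such growth is necessary throughout the range between the constants in \eqref{eq:bp} and \eqref{eq:new}, even for one-dimensional subspaces.

Let $\mathrm R(s,c)$ be the following problem. The input, of bit length $B$, consists of a rational matrix $\Phi$ with non-zero columns, an integer $k\ge s$, and a rational vector $z$. It is promised that $k\mu_s(\Phi)\le c$ and that $z=\Phi v$ for a $k$-sparse $v$. The task is to find $v$. The \emph{randomized exponential time hypothesis} (rETH) states that, for some $\alpha>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\alpha\nu})$.

\begin{thm}\label{thm:hard}
Fix $c\in(1/4,1/2)$.
\begin{enumerate}
\item[(a)] $\mathrm R(s,c)$ can be solved in time $B^{O(s)}$.
\item[(b)] Assume rETH. For every sufficiently large fixed $s$, no bounded-error randomized algorithm solves $\mathrm R(s,c)$ in time $O(B^{s^{1/30}})$.
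\end{enumerate}
\end{thm}

There are thus three regimes for $k\gg s$. If $c<1/4$, a single linear program suffices, whatever $s$ is. If $1/4<c<1/2$, the complexity is $B^{s^{\Theta(1)}}$ under rETH. If $c>1/2$, the measurements need not determine the signal. We have not optimized the constant $1/30$, and we do not know whether the exponent must be linear in $s$.

Earlier hardness results address sparse \emph{approximation}, at coherence $k^{-1+\epsilon}$ \cite{Civ} or in terms of the restricted condition number \cite{LMW}. In Theorem~\ref{thm:hard}(b), an exact solution exists and is unique and stable.

\appendices
\section{Proofs of the Recovery Thresholds}

\subsection{Proof of Lemma~\ref{lem:cone}}
(a) This is immediate for $m\le s$. Otherwise, write $v=v_1+\dots+v_m$, where the non-zero terms lie in different subspaces, and let $v_I=\sum_{j\in I}v_j$. In
\[
F=\binom{m-1}{s-1}^{-1}\sum_{|I|=s}v_Iv_I^H,
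\]
the coefficient of $v_jv_l^H$ is $1$ for $j=l$ and $(s-1)/(m-1)$ for $j\ne l$. Hence $\D_m(F)=vv^H$.

(b) Replace each $u_a$ by $P_\setS u_a$.

(c) It suffices to treat $\setS=\{i\}$, as the indices can be restored one at a time. Let $P=P_{\setS^c}$ and $PYP=\D_m(F)$, where $F=\sum_au_au_a^H$ and the $u_a$ are $r$-sparse. Comparing diagonal blocks shows that $u_a^{(i)}=0$.

Put $\gamma=m/r$. For $r$-sparse $u$, Cauchy--Schwarz gives $uu^H\preceq r\Delta(uu^H)$. Therefore
\[
\D_m(F)=\theta F-(\theta-1)\Delta(F)\preceq\Big(\theta-\frac{\theta-1}r\Big)F=\gamma F.
\]
We can thus define $A\succeq0$ by
\[
\gamma A^2=Y+\gamma F-\D_m(F).
\]
Let $U\colon\ell_2\to\Ha$ send the $a$th basis vector to $u_a$. Since $PA^2P=F=UU^H$, there is a partial isometry $W$, with initial space the closure of the range of $U^H$, such that $WU^H=AP$. It follows that $PAW=U$ and $PA(I-WW^H)=0$. The columns of $AW$ are therefore $u_a+t_a$ with $t_a\in\Ha^{(i)}$, and $Z=A(I-WW^H)A\succeq0$ is supported on $\Ha^{(i)}$. From $A^2=\sum_a(u_a+t_a)(u_a+t_a)^H+Z$ we obtain $Y=\gamma Z+\sum_aY_a$, where
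\[
Y_a=\D_m(u_au_a^H)+\gamma\,(u_at_a^H+t_au_a^H+t_at_a^H).
\]

The operator $Z$ is a sum of terms $ww^H$ with $1$-sparse $w$, and $\D_{m+1}(Z)=Z$. It remains to write $Y_a=\D_{m+1}(F_a)$ with $F_a$ of the required form. Summability is automatic, because $\D_{m+1}$ preserves traces.

If $m<s$, then $\gamma=1$, both $\D_m$ and $\D_{m+1}$ are the identity, and we take $F_a=(u_a+t_a)(u_a+t_a)^H$.

If $m\ge s$, write $u_a=x_1+\dots+x_s$, with the non-zero terms in different subspaces. The signals $w_j=u_a-x_j+\gamma t_a$ are $s$-sparse. Set
\[
F_a=\frac{m-s+1}m\,u_au_a^H+\frac1m\sum_{j=1}^sw_jw_j^H.
\]
Since $\gamma=m/s$, the diagonal terms $x_jx_j^H$ and $t_at_a^H$ have coefficients $1$ and $\gamma$ in $F_a$. The off-diagonal terms $x_jx_l^H$ and $x_jt_a^H$ have coefficients $(m-1)/m$ and $\gamma(s-1)/m$. The map $\D_{m+1}$ multiplies these two by $m/(s-1)$, giving $(m-1)/(s-1)$ and $\gamma$. Hence $\D_{m+1}(F_a)=Y_a$. \hfill$\blacksquare$

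\subsection{Proof of Theorem~\ref{thm:ur}}
For $s$-sparse $u$,
\begin{align*}
\tr\big(\Phi\,\D_m(uu^H)\,\Phi^H\big)&=\|u\|^2+\theta\,(\|\Phi u\|^2-\|u\|^2)\\
&\ge\big(1-(m-1)\mu_s\big)\|u\|^2.
\end{align*}
Sum over $u=u_a$ and use $\tr X=\sum_a\|u_a\|^2$. \hfill$\blacksquare$

\subsection{Proofs of Theorems~\ref{thm:spark} and \ref{thm:main}}
With $C=X-\hat v\hat v^H$, we have
\begin{equation}
J(\hat v,X)=\|z-\Phi\hat v\|^2+\tr(\Phi C\Phi^H). \label{eq:J}
\end{equation}
Thus $(v,vv^H)$ is feasible by Lemma~\ref{lem:cone}(a). For any feasible $(\hat v,X)$, put
\[
Y=C+(\hat v-v)(\hat v-v)^H\succeq0.
\]
If $\setS$ is the support of $v$, then $Y_{\setS^c}=X_{\setS^c}\in\K_k$, so $Y\in\K_{2k}$ by Lemma~\ref{lem:cone}. With $\rho=\|z-\Phi\hat v\|\le\varepsilon$, \eqref{eq:J} gives
\[
\tr(\Phi Y\Phi^H)\le\varepsilon^2-\rho^2+(\rho+\varepsilon)^2\le4\varepsilon^2.
\]
If $\varepsilon=0$ and $2k<\spark_s(\Phi)$, then $Y=0$, which proves Theorem~\ref{thm:spark}. Theorem~\ref{thm:main} follows from Theorem~\ref{thm:ur} with $m=2k$, since $\|\hat v-v\|^2\le\tr Y$. \hfill$\blacksquare$

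\section{Proof of Theorem~\ref{thm:hard}}

\subsection{The upper bound}
We may assume $k\le n$, since otherwise $\Phi$ is injective by Theorem~\ref{thm:ur}. The constraints of \BPs{} are invariant under rescaling the coordinates, so they can be written with the given rational data. Use the real unknowns $\hat v$ and $F_I\succeq0$, supported on $I\times I$ for $|I|=s$. Put $X=\D_k(\sum_IF_I)$ and require $X\succeq\hat v\hat v^H$.

By Cramer's rule, the moduli of the non-zero entries of $v$ lie between $2^{-\mathrm{poly}(B)}$ and $2^{\mathrm{poly}(B)}$. We may therefore impose $\tr X\le n^s2^{\mathrm{poly}(B)}$ without excluding $(v,vv^H)$. The resulting convex set is bounded and contains a ball of radius $B^{-O(s)}$ around the point $\hat v=0$, $F_I=\mathbf I$. The affine function $J$ has minimum $0$ on it. The ellipsoid method \cite{GLS} finds a point of this set with $J\le\varepsilon^2$ in time polynomial in $B^s$ and $\log(1/\varepsilon)$. For $\varepsilon=2^{-\mathrm{poly}(B)}$, \eqref{eq:noise} identifies the support of $v$, and a linear system then gives $v$. This proves (a).

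\subsection{Outline of the lower bound}
We encode a uniquely satisfiable formula in a matrix $\Psi$ that has essentially one sparse null direction, and then turn $\Psi$ into a dictionary. The construction uses subspace designs \cite{GX}, consistency tests between planes \cite{RS,BSS}, and the collision counting of \cite{BGIKS}. Bounds related to Lemma~\ref{lem:hash} appear in \cite{BCDZ}. Everything we need about these objects is proved below.

We use two published results. First, rETH implies the same hypothesis for 3-CNF formulas promised to have at most one satisfying assignment \cite{CIKP}. Second, for each $\delta>0$, a 3-CNF formula on $\nu$ variables can be rewritten, in time $2^{\delta\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\delta\nu}$ 3-CNF formulas on the same variables with $O_\delta(\nu)$ clauses each \cite{IPZ}. Each of these inherits the promise. Replacing each variable by copies linked in a cycle of implications preserves the number of solutions. Hence rETH yields an $\alpha>0$ for which the following task has no randomized $O(2^{\alpha\nu})$-time algorithm: solve a uniquely satisfiable 3-CNF formula with $\nu$ literal occurrences, at most three per variable.

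Fix such a formula. Let $s$ be a sufficiently large constant, and set
\begin{gather*}
\kappa=\lfloor s^{1/28}\rfloor,\quad T=8\kappa^{10},\quad t=3T,\\
g=9\kappa^{16},\quad b=2sT+2.
\end{gather*}
Split the coordinates of $V=\F^{\kappa b}$ into $\kappa$ chunks of length $b$, indexed modulo $\kappa$. Given linear maps $h_1,\dots,h_T\colon V\to\F^b$, let $\pi_j(x)$ consist of $h_j(x)$ and chunk $j\bmod\kappa$ of $x$. These maps act componentwise on $V^p=V\otimes\F^p$.

\subsection{Maps with few collisions}
\begin{lem}\label{lem:hash}
The $h_j$ can be chosen, depending only on $s$, such that for every $p$:
\begin{enumerate}
\item[(a)] distinct elements of $V^p$ agree under at most $\kappa$ of the $\pi_j$;
\item[(b)] every $A\subseteq V^p$ with $|A|\le2s$ satisfies
\[
e(A):=\sum_{j=1}^T\big(|A|-|\pi_j(A)|\big)\le\kappa^2|A|.
\]
\end{enumerate}
\end{lem}

\begin{IEEEproof}
We first arrange that every subspace $E\subseteq V$ of dimension $1\le w\le2s$ satisfies
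\begin{equation}
\sum_j\dim(E\cap\ker h_j)<(\kappa+1)w. \label{eq:design}
\end{equation}
There are at most $2^{\kappa bw+w^2T}$ choices of $E$ and subspaces $E_1,\dots,E_T\subseteq E$. If $\sum_j\dim E_j\ge(\kappa+1)w$, then independent uniform maps $h_j$ vanish on the respective $E_j$ with probability at most $2^{-b(\kappa+1)w}$. The total failure probability is at most $\sum_{w\ge1}4^{-w}<1$, so a suitable choice exists.

For $E\subseteq V^p$, let $E^i$ be the space of $i$th components of those elements of $E$ whose earlier components vanish. Then $\dim E=\sum_i\dim E^i$ and $(E\cap\ker h_j)^i\subseteq E^i\cap\ker h_j$. Hence \eqref{eq:design} also holds in $V^p$. The case $w=1$ gives (a).

For (b), let $|A|\ge2$, and join two elements by an edge of color $j$ if they agree under $\pi_j$. Let $\lambda$ be the least number of colors crossing a partition of $A$ into two non-empty parts. We claim that $\lambda\le\lambda_0:=2(\kappa+1)\ln(2s)$, and we may assume $\lambda\ge1$.

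Let $E$ be spanned by the differences of elements of $A$, with $w=\dim E$ and $w_j=\dim(E\cap\ker h_j)$. Starting with no edges, insert one color at a time. Suppose there are currently $q\ge2$ components, of which $q_j$ have an outgoing edge of color $j$. Since $\sum_jq_j\ge\lambda q$, \eqref{eq:design} gives a color with $q_j>0$ and $w_j\le(\kappa+1)wq_j/(\lambda q)$. Inserting it leaves $q'\le q-q_j/2$ components, so
\[
w_j\le\frac{2(\kappa+1)w}\lambda\ln\frac q{q'}.
\]
When the graph becomes connected, the differences along its edges span $E$. The selected $w_j$ then sum to at least $w$, and summing the last display proves the claim.

For a partition $A=A_1\cup A_2$ attaining $\lambda$,
\[
e(A)\le e(A_1)+e(A_2)+\lambda_0\min\{|A_1|,|A_2|\}.
\]
In the resulting recursion, each element lies in the smaller part at most $\log_2(2s)$ times. Thus $e(A)\le\lambda_0\log_2(2s)|A|\le\kappa^2|A|$ for large $s$.
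\end{IEEEproof}

\subsection{Encoding the formula}
Let $\ell=\lceil2\nu/(\kappa b)^3\rceil$. A \emph{message} is a bit array $f\in V\otimes V\otimes V\otimes\F^\ell$. Its cell $(i,j)$ consists of the positions whose second index lies in chunk $i$ and whose third index lies in chunk $j$. Each cell has at least $2\nu/\kappa^2$ positions.

Give all clauses and variables independent uniform residues modulo $\kappa$. For each occurrence of a variable with residue $j$ in a clause with residue $i$, reserve a position in cell $(i,j)$ to store the value of that variable. The load of a cell has mean $\nu/\kappa^2$ and variance $O(\nu)$, so all occurrences fit with probability $1-o(1)$ as $\nu\to\infty$.

Test $(2,i)$ checks that the clauses with residue $i$ are satisfied and that the unused positions of the cells $(i,\cdot)$ are zero. Test $(3,j)$ checks that, for each variable with residue $j$, all its occurrences agree. Exactly one message $f^*$ passes all tests.

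In the grid $\{1,\dots,T\}^3$, the \emph{plane} $(d,j)$ consists of the points whose $d$th coordinate is $j$. A \emph{line} is the intersection of two non-parallel planes. The restriction of $f$ to the plane $(d,j)$ is obtained by applying $\pi_j$ to the $d$th tensor factor. Restrictions to lines and points apply the corresponding maps to two and three factors.

A \emph{label} is a plane together with the restriction of some message to it. A label on $(d,j)$ is \emph{admissible} if $d=1$ or if it passes test $(d,j\bmod\kappa)$; it contains all the bits that this test reads. By Lemma~\ref{lem:hash}(b), applied to each of the two free factors, a set $A$ of at most $2s$ labels on one plane satisfies
\begin{align}
\sum_{\text{lines }L}\big(|A|-|A_L|\big)&\le2\kappa^2|A|, \label{eq:lines}\\
\sum_{\text{points }x}\big(|A|-|A_x|\big)&\le2\kappa^2T|A|. \label{eq:points}
\end{align}
The sums run over that plane, and $A_L$ and $A_x$ are the sets of restrictions. For \eqref{eq:points}, the lemma is applied first to $A$ and then to each of its $T$ images.

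The columns of $\Psi$ are indexed by the admissible labels. Its rows are indexed by pairs $(L,y)$ of a line and a possible restriction to it. Each row has two \emph{sides}, one for each plane through $L$, consisting of the admissible labels on that plane that restrict to $y$. The row has entries $(2T)^{-1/2}$ on one side, $-(2T)^{-1/2}$ on the other, and zero elsewhere.

The columns have unit norm, and their pairwise inner products have modulus at most $\kappa/T$ by Lemma~\ref{lem:hash}(a). The indicator $\xi$ of the $t$ labels of $f^*$ satisfies $\Psi\xi=0$.

\subsection{Excluding other sparse null directions}
For a set $U$ of admissible labels, let $\partial U$ be the set of rows in which exactly one side meets $U$.

\begin{lem}\label{lem:exp}
If $|U|\le2s$ and $U$ contains at most half of the labels of $f^*$, then $|\partial U|\ge\kappa^{-5}T|U|$.
\end{lem}

\begin{IEEEproof}
Suppose not. A \emph{flag} is a pair $(a,x)$, with $a\in U$ and $x$ a point of its plane. Partition the $T^2|U|$ flags into classes according to $x$ and the restriction of $a$ to $x$. Call a class, and its flags, \emph{perfect} if it has exactly one label on each of the three planes through $x$, and these agree pairwise on their common lines.

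An imperfect class is of one of two kinds. In the first, some plane is represented twice. If the number of flags exceeds the number of represented planes by $e\ge1$, the class has at most $4e$ flags. By \eqref{eq:points}, such classes contain at most $8\kappa^2T|U|$ flags in total. In the second kind, no plane is represented twice. Then one of its labels lies in a row of $\partial U$ whose line contains $x$, since otherwise the class would be perfect. That row and $x$ determine the class, so these classes contain at most $3T|\partial U|$ flags.

Thus at most a fraction $4\kappa^{-5}$ of the flags is imperfect. Exactly one third of the perfect flags lie on planes with $d=1$. Hence some label $a\in U$ on such a plane is imperfect at a fraction at most $12\kappa^{-5}\le\zeta^2$ of its points, where $\zeta=1/(2\kappa^2)$.

Index these points by their last two coordinates. A perfect pair $(i,j)$ supplies labels $a_i',a_j''\in U$, on the planes $(2,i)$ and $(3,j)$, that agree with each other. The label $a_i'$ is the only element of $U$ on $(2,i)$ that agrees with $a$ on their common line, so it does not depend on $j$. Likewise, $a_j''$ does not depend on $i$.

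Call $i$ \emph{typical} if at most $\zeta T$ pairs $(i,j)$ are imperfect. All but at most $\zeta T$ indices are typical. Choose a set $I$ of $\kappa+1$ typical indices, and let $I'$ consist of those $j$ for which $(i,j)$ is perfect for all $i\in I$. Then
\[
|I'|\ge\big(1-(\kappa+1)\zeta\big)T>(1-1/\kappa)T.
\]
The maps $\pi_I=(\pi_i)_{i\in I}$ and $\pi_{I'}$ are injective by Lemma~\ref{lem:hash}(a). The array of common line restrictions on $I\times I'$ lies in the range of $\pi_I$ acting on the second factor, and in the range of $\pi_{I'}$ acting on the third. For subspaces $E_0\subseteq E$ and $E_0'\subseteq E'$, we have $(E_0\otimes E')\cap(E\otimes E_0')=E_0\otimes E_0'$. The array therefore comes from a message $f$.

By injectivity of $\pi_I$, the label of $f$ on $(3,j)$ is $a_j''$ for all $j\in I'$. Each typical $i$ forms a perfect pair with at least $\kappa+1$ elements of $I'$, so the label of $f$ on $(2,i)$ is $a_i'$. Thus, for each $d\in\{2,3\}$, fewer than $T/\kappa$ labels of $f$ lie outside $U$. Each test is applied on $T/\kappa$ planes, so $f$ passes all tests, and $f=f^*$. But then $U$ contains more than $2(1-1/\kappa)T>t/2$ labels of $f^*$, a contradiction.
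\end{IEEEproof}

\begin{lem}\label{lem:vec}
Every real $s$-sparse vector $\sigma$ satisfies
\[
\dist(\sigma,\mathbb R\xi)^2\le g\|\Psi\sigma\|^2+\frac{\|\sigma\|_1^2}{\kappa t}.
\]
\end{lem}

\begin{IEEEproof}
Subtract from $\sigma$ the multiple of $\xi$ given by a median of its entries on the labels of $f^*$. This preserves $\Psi\sigma$, does not increase $\|\sigma\|_1$, and leaves a $2s$-sparse vector. It suffices to bound the squared norm of this vector, again called $\sigma$. Normalize so that $\|\sigma\|_1=1$, and put $\rho=\|\Psi\sigma\|$.

Let $\sigma'$ retain the entries of modulus greater than $2\kappa/T$. Then $(\kappa/T)\|\sigma'\|_1\le\|\sigma'\|^2/2$, and the bound on the inner products of the columns gives
\[
\langle\Psi\sigma',\Psi\sigma\rangle\ge\tfrac12\|\sigma'\|^2,\qquad\|\Psi\sigma'\|^2\le\tfrac32\|\sigma'\|^2.
\]
Hence $\|\sigma'\|^2\le6\rho^2$. With $\tau_0=1/(\kappa^2T)$ and $\Sigma=\sum_a[|\sigma_a|-\tau_0]^+$, it follows that
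\begin{equation}
\|\sigma\|^2\le6\rho^2+\tau_0+(2\kappa/T)\Sigma. \label{eq:split}
\end{equation}

Lemma~\ref{lem:exp} applies to the sets $\{\sigma>\tau\}$ and $\{\sigma<-\tau\}$ for $\tau>0$, so
\[
\kappa^{-5}T\Sigma\le\int_{\tau_0}^\infty\big(|\partial\{\sigma>\tau\}|+|\partial\{\sigma<-\tau\}|\big)\,d\tau.
\]
For a row $R$, let $p_R$ and $q_R$ be entries of $\sigma$ of largest modulus on its two sides, with the value $0$ for an empty side. Let $e_R$ be the sum of the moduli of the other entries on these sides.

The contribution of $R$ to the integral is at most the absolute difference between the largest positive parts on the two sides, plus that between the largest negative parts. This is at most
\[
|p_R-q_R|+e_R\le\sqrt{2T}\,|(\Psi\sigma)_R|+2e_R.
\]
Only rows containing an entry of modulus greater than $\tau_0$ contribute, and there are at most $2T/\tau_0$ of them. Integrating \eqref{eq:lines} over the sets $\{|\sigma|>\tau\}$, $\tau>0$, gives $\sum_Re_R\le2\kappa^2$. By Cauchy--Schwarz,
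\[
\kappa^{-5}T\Sigma\le2T\rho/\sqrt{\tau_0}+4\kappa^2.
\]
Since $T=8\kappa^{10}$, we obtain
\[
(2\kappa/T)\Sigma\le4\kappa^8\rho\sqrt{\tau_0}+\tau_0\le4\kappa^{16}\rho^2+2\tau_0.
\]
Insert this into \eqref{eq:split}, and use $4\kappa^{16}+6\le g$ and $3\tau_0\le1/(\kappa t)$.
\end{IEEEproof}

\subsection{The dictionary}
For real $\sigma$ we have $\|\sigma\|^2=\dist(\sigma,\mathbb R\xi)^2+\langle\sigma,\xi\rangle^2/t$. Moreover, $2|\langle\sigma,\xi\rangle|\le\|\sigma\|_1+|\mathbf 1^H\sigma|$, so
\[
4\langle\sigma,\xi\rangle^2\le(1+1/\kappa)\|\sigma\|_1^2+(1+\kappa)|\mathbf 1^H\sigma|^2.
\]
For $s$-sparse $\sigma$, Lemma~\ref{lem:vec} now gives
\begin{equation}
\|\sigma\|^2\le g\|\Psi\sigma\|^2+|\mathbf 1^H\sigma|^2+\Big(\frac14+\frac2\kappa\Big)\frac{\|\sigma\|_1^2}t. \label{eq:base}
\end{equation}

Take $q=s^2$ copies of each admissible label, and set $k=tq$; any larger square $q$ works as well. For $x=(x_{a,i})$, define $\sigma_a=q^{-1/2}\sum_{i=1}^qx_{a,i}$ and $\bar x_{a,i}=q^{-1/2}\sigma_a$. Let
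\[
\Phi x=\big(x-\bar x,\ \sqrt g\,\Psi\sigma,\ \mathbf 1^H\sigma\big).
\]
The matrix $\Phi$ is rational, because $q$, $g$, and $2T$ are squares. Since $\|x-\bar x\|^2=\|x\|^2-\|\sigma\|^2$ in the Euclidean norm, every column has squared norm $1+g/q$.

As $\Phi$ is real, $\mu_s$ can be computed from real vectors. If $x$ is an $s$-sparse Euclidean unit vector, then $\sigma$ is $s$-sparse and $\|\sigma\|_1^2\le s/q$. By \eqref{eq:base}, $\|\Phi x\|^2\ge1-(1/4+2/\kappa)s/k$. Normalizing the columns therefore gives
\[
k\mu_s(\Phi)\le\frac{gt+(1/4+2/\kappa)s}{s-1}\le\frac14+\frac4\kappa\le c
\]
for large $s$, because $gt=216\kappa^{26}$ and $s\ge\kappa^{28}$.

The $k$-sparse signal $v_{a,i}=\xi_a$ has measurements $z=(0,0,t\sqrt q)$, which can be written down without knowing $f^*$. Thus $(\Phi,k,z)$ is an instance of $\mathrm R(s,c)$. Its solution is unique by Theorem~\ref{thm:main}, and it reveals the satisfying assignment.

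Labels and rows are described by at most $4\nu/\kappa+O_s(1)$ bits. Hence $B=O_s(2^{8\nu/\kappa})$, and the instance can be built in time $O_s(2^{O(\nu/\kappa)})$, with an absolute constant in the exponent. An algorithm with running time $O(B^{s^{1/30}})$ would solve the formula in time $O_s(2^{O(\nu s^{1/30}/\kappa)})$. Since $s^{1/30}/\kappa\to0$, this is $O(2^{\alpha\nu})$ for every sufficiently large $s$, contradicting rETH. \hfill$\blacksquare$

\end{document}
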